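# Learning Nearly Socially Optimal Results from One Comparison per Egoistic User

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system that serves a diverse population would like to maximize the total utility of its users. Each user, however, reveals only what she prefers, and not by how much. We determine how well a system can learn from such feedback when users have arbitrary monotone submodular utilities. Our algorithm shows each user two random lists, with $K$ documents in total on average, and observes only which list she prefers. With $n$ candidate documents and $T$ users, its social regret against the best $k$ documents is $2k/K+\tilde O(k\sqrt{n/(KT)})$. For a single query, each round takes nearly linear time. The bound does not depend on the number of user types. Its first term is optimal up to a constant, even for learners that see every ordinal preference, and its second term is optimal up to logarithms. Ordinal feedback on single documents is worse by a factor of order $\log k$. We also obtain the optimal guarantee, up to constants, for DCG-discounted rankings, and a polynomial-time algorithm for approximately stable lotteries with submodular voters.

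**Keywords:** Online Learning, Preference Feedback, Diversified Retrieval, Submodularity, Social Choice.

## 1 Introduction

Search engines and recommender systems show a common set of results to people who want different things. The natural goal is high *social utility*, the average utility over all users. The natural data are the users' choices. These choices are egoistic, since each reflects one person's needs, and ordinal, since they do not say how much was at stake.

Raman and Joachims [1] posed the problem of learning socially optimal results from such feedback when utilities are submodular. Their perceptron algorithms do well in experiments, but their analysis leaves open what can be guaranteed. With $N$ user types, their regret bounds contain a non-vanishing term that is at least $N/e$ times the largest social utility. The bounds also ask each user to improve her utility by a fixed factor in every round, and they charge a slack term when she cannot.

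In this paper we determine the achievable regret. Ordinal feedback cannot identify the best $k$ documents, so the question is how quickly a longer list makes up for the missing information. We let the system propose two lists and observe which one the user prefers. Every user may have a different submodular utility, and none needs to return.

Our main result (Theorem 1) is that $K$ documents bring the regret down to $2k/K$, efficiently and from one bit per user. The guarantee also holds user by user: all but an $O((k/K)\log(e/\delta))$ fraction of users get a $1-\delta$ share of what the benchmark would give them. Theorem 2 treats position-discounted rankings, where complete rankings need no extra documents. Theorems 3 and 4 give matching lower bounds, and Theorem 5 separates comparisons of lists from feedback on single documents.

The proofs rest on one observation. If a random list competes against an independent copy of itself, then for most lists the chance that an added document changes the outcome is at least proportional to that document's marginal utility. Self-play thus supplies the cardinal scale that the feedback lacks.

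## 2 Related Work

Coactive learning [2] and its application to diversity [3] assume a single utility function. Ranked bandits [4] and submodular bandits [5, 6] observe numerical rewards, which they can average over users. Our way of sampling lists and estimating losses follows Pasteris et al. [7] and Nikolaou and Terzi [8]; the latter also randomize the list length. Both observe the value of the chosen set. Submodular maximization with a comparison oracle [9] compares values of the objective itself, whereas our learner never sees a comparison of social utilities.

The loss caused by ordinal information is a central topic in social choice [10]. Ge et al. [11] show that one comparison per voter suffices to maximize welfare in a linear model with known embeddings. We assume no such structure.

The closest work concerns *stable lotteries*, introduced by Cheng et al. [12]. Jiang et al. [13] prove that for all monotone preferences there is a lottery over $K$-sets such that, in expectation, at most a $2k/K$ fraction of voters strictly prefer any given $k$-set. Regret $2k/K$ is therefore attainable in principle. Their proof, however, solves a game over exponentially many sets, and self-play as in dueling bandits [14] would need an arm for each of them. Efficient methods are known when users choose a single item from the set [12, 15, 16] or count approved items [17]. For general submodular utilities, Munagala et al. [18] compute a different relaxation of the core from cardinal values. To our knowledge, no polynomial-time method was known to achieve regret $O(k/K)$ for submodular users from ordinal information, even with many comparisons per user.

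## 3 Learning Problem and Model

Consider the query "mercury" and the two populations in Fig. 1. Here $\#a$ and $\#b$ count the presented documents among four about the planet and four about the element.

| User type | Prob. | Utility in population I | Utility in population II |
|---|---|---|---|
| planet | 0.5 | $\#a/4$ | $\#a/400$ |
| element | 0.5 | $\#b/400$ | $\#b/4$ |

**Fig. 1.** Two populations with the same preferences and different social optima

Both populations answer every comparison in the same way. A system that shows four documents therefore has regret of almost $1/4$ on one of them. Eight documents remove the regret here, but serving each type separately is impossible when there are many types.

The example shows a second obstacle. If a planet user compares an empty list with three planet documents, adding one document to the empty list does not change her answer. Winning a comparison is not a submodular objective, so the usual greedy analysis does not apply to it.

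### 3.1 Learning Problem

There are $n$ documents. In round $t=1,\dots,T$ a user arrives with a context $x_t$ and a utility $U_t$ with values in $[0,1]$. The sequence is arbitrary but fixed in advance. By conditioning, this covers users drawn independently from a population. The system sees $x_t$, chooses lists $A_t$ and $B_t$, and presents $\mathbf y_t=A_t\cup B_t$. It then observes one bit $c_t$.

**Definition 1.** *Feedback is* **$(\alpha,\sigma)$-informative** *if*
$$c_t=\mathbf 1\{U_t(A_t)+\xi>U_t(B_t)+\xi'\},$$
*where $\xi,\xi'$ are fresh independent draws from a user-specific distribution that gives probability at least $\sqrt\alpha$ to some interval of length $\sigma$. Feedback is* **noise-free** *if $\xi=\xi'=0$, in which case $\alpha=1$ and $\sigma=0$.*

We say that $A_t$ *wins* if $c_t=1$. Bradley–Terry users with temperature $\tau$ have Gumbel noise and are $(0.65,3\tau)$-informative.

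To generalize across queries, we fix a finite class $\Pi$ of at least two policies, each mapping contexts to documents. A *benchmark* of size $k\le n$ is $\mathbf y_t^*=\{\pi_1(x_t),\dots,\pi_k(x_t)\}$ with $\pi_1,\dots,\pi_k\in\Pi$. For a given benchmark, write
$$OPT=\frac1T\sum_t U_t(\mathbf y_t^*),\qquad REG_T=OPT-\frac1T\sum_t\mathbf E\,U_t(\mathbf y_t).$$
Our upper bounds hold for every benchmark. For a single query, $\Pi$ consists of the $n$ constant maps.

In the linear model of [1], social utility is $\mathbf w_*^\top\phi(x,\mathbf y)$ with $m$ features. Suppose $\|\mathbf w_*\|\le1$ and $\|\phi\|\le R$. For each $\mathbf w$ in an $\epsilon$-net of the unit ball, include the $k$ policies that list the best $k$-set under $\mathbf w$. Then $\ln|\Pi|\le m\ln(3/\epsilon)+\ln k$, and some benchmark is within $2R\epsilon$ of the social optimum on every query.

### 3.2 Submodular Utility Model

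For sets, we assume only that $U_t$ is monotone and submodular, with $U_t(\emptyset)=0$. We use the standard consequence that, for all sets $S$ and $O$,
$$\sum_{d\in O}\big(U_t(S\cup\{d\})-U_t(S)\big)\ge U_t(O)-U_t(S).\tag{1}$$

For rankings we use the model of [1], with discounts $\gamma_1\ge\gamma_2\ge\dots>0$. A ranking is a set $S$ of pairs (position, document), with at most one document per position. Positions may be empty, and a repeated document counts at its highest position. The utility is
$$U_t(S)=\sum_j v_t^j\,F\Big(\big(\max_{r:(r,d)\in S}\gamma_r\,\phi^j(x_t,d)\big)_{d}\Big).$$
Weights and features are non-negative, and an empty maximum is $0$. The aggregation $F$ is either the maximum or a concave non-decreasing function of the sum, with $F(0)=0$. The learner need not know $v_t$, $\phi$ or $F$. We use two properties.

- **(P1)** The formula defines a monotone submodular function on all sets of pairs. Maxima are monotone submodular, and sums and concave non-decreasing transformations preserve this.
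- **(P2)** If every document keeps at least a fraction $\rho\le1$ of its discount, the ranking keeps at least a fraction $\rho$ of its utility. This holds because $F$ is monotone and $F(\rho z)\ge\rho F(z)$.

### 3.3 From Comparisons to Utilities

The next two lemmas turn changes in winning probability into statements about utility. The covering step in the first is the argument behind Riesz's rising sun lemma [19].

**Lemma 1.** *Let $(Y,G,Y_1,\dots,Y_k)$ be a random vector with $G\ge0$ bounded and $Y_j\ge Y$ for all $j$. Suppose that whenever $G>0$,*
$$0\le Y<R,\qquad Y_j\le R\ \text{ for all } j,\qquad \sum_j(Y_j-Y)\ge G.$$
*If $(Y',G')$ is an independent copy of $(Y,G)$, then*
$$\mathbf E\min(G,G')\le 2R\sum_j\Pr(Y\le Y'<Y_j).$$

*Proof.* First assume the vector has finite support. Let $\mu$ be the law of $Y$. For $y\in[0,R)$ define
$$\lambda(y)=\inf_{y<z\le R}\frac{\mu([y,z))}{z-y},$$
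and let $\lambda=0$ elsewhere. Whenever $G>0$, we have $\sum_j\mu([Y,Y_j))\ge\lambda(Y)\sum_j(Y_j-Y)\ge\lambda(Y)G$. Hence
$$\sum_j\Pr(Y\le Y'<Y_j)\ge\mathbf E[G\lambda(Y)].\tag{2}$$

Fix $s>0$, and call an atom $y\in[0,R)$ of $\mu$ *thin* if $\lambda(y)<s$. Take the smallest thin atom $y$ and a point $z\in(y,R]$ with $\mu([y,z))<s(z-y)$. Repeat with the smallest thin atom that is at least $z$, until none is left. The resulting intervals are disjoint, lie in $[0,R]$, and cover all thin atoms. So $Y$ is thin with probability at most $sR$.

For $u\ge0$, let $v=\Pr(G>u)$. Then
$$\mathbf E[\mathbf 1\{G>u\}\lambda(Y)]=\int_0^\infty\Pr(G>u,\ \lambda(Y)\ge s)\,ds\ge\int_0^\infty(v-sR)_+\,ds=\frac{v^2}{2R}.$$
Since $v^2=\Pr(\min(G,G')>u)$, integrating over $u$ gives $\mathbf E[G\lambda(Y)]\ge\mathbf E\min(G,G')/(2R)$. With (2), this proves the claim.

For a general law, apply the finite case to the empirical distribution of $r$ independent samples and take expectations. Both sides differ from the desired ones by $O(1/r)$, so we may let $r\to\infty$. ∎

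**Lemma 2.** *Let $b>0$, and let $X,Z\ge0$ and $X_1,\dots,X_k\ge X$ be random variables with*
$$\sum_j(X_j-X)\ge b-X-Z.\tag{3}$$
*Let $X'$ be an independent copy of $X$, let $\xi,\xi'$ be independent noise as in Definition 1, and put*
$$g_j=\Pr(X_j+\xi>X'+\xi')-\Pr(X+\xi>X'+\xi').$$

*(a) We have $\ \mathbf E\,(b-\max(X,X'))_+\le\frac{2(b+\sigma)}{\alpha}\sum_jg_j+2\,\mathbf EZ$.*

*(b) If $Z=0$ and there is no noise, then for all $\delta\in(0,1]$,*
$$\Pr\big(\max(X,X')\le(1-\delta)b\big)\le2\ln(e/\delta)\sum_jg_j.$$

*Proof.* Replace $X_j$ by $\max(X,\min(X_j,b))$. This cannot increase $g_j$. It also preserves (3): if $X\ge b$ the right side is non-positive, and if $X<b$ any truncated term alone equals $b-X$. So assume that $X_j\le b$ whenever $X<b$.

For (a), shift the noise so that its interval is $[0,\sigma]$. Apply Lemma 1 with
$$Y=X+\xi,\quad Y_j=X_j+\xi,\quad R=b+\sigma,\quad G=(b-X-Z)_+\mathbf 1\{0\le\xi\le\sigma\}.$$
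Here $\Pr(Y\le Y'<Y_j)=g_j$. By independence of the noise,
$$\mathbf E\min(G,G')\ge\alpha\,\mathbf E\min\big((b-X-Z)_+,(b-X'-Z')_+\big)\ge\alpha\big(\mathbf E(b-\max(X,X'))_+-2\,\mathbf EZ\big).$$
This gives (a).

For (b), rescale so that $b=1$, and let $\Phi(x)=\int_0^x du/\max(1-u,\delta)$. This function is convex and strictly increasing, and $\Phi(1)=\ln(e/\delta)$. Take $Y=\Phi(X)$, $Y_j=\Phi(X_j)$, $R=\Phi(1)$ and $G=\mathbf 1\{X\le1-\delta\}$. When $G=1$, convexity and (3) give $\sum_j(Y_j-Y)\ge\Phi'(X)(1-X)=1$. Since $\Phi$ preserves comparisons, $\Pr(Y\le Y'<Y_j)=g_j$, and Lemma 1 gives (b). ∎

## 4 Social Learning Algorithms

We give one algorithm for sets and one for rankings. Both use exponential weights [20]. Such a learner starts from $w_1(\pi)=1$ and samples documents from
$$p_t(d)\propto\sum_{\pi:\,\pi(x_t)=d}w_t(\pi).$$
Given losses $\ell_t\ge0$, it sets $w_{t+1}(\pi)=w_t(\pi)e^{-\eta\ell_t(\pi(x_t))}$. Write $\mathbf E_t$ for expectation given the past, and let
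$$\varepsilon(V)=\sqrt{2V\ln|\Pi|/T}.$$
We need the standard guarantee in the following form.

**Lemma 3.** *Suppose that $\mathbf E_t\,\ell_t(d)=C_t-g_t(d)$ on the support of $p_t$, where $C_t$ does not depend on $d$. Suppose also that $\mathbf E_t\sum_dp_t(d)\ell_t(d)^2\le V$. With $\eta=\varepsilon(V)/V$, every $\pi\in\Pi$ satisfies*
$$\frac1T\sum_t\mathbf E\,g_t(\pi(x_t))\le\frac1T\sum_t\mathbf E\langle p_t,g_t\rangle+\varepsilon(V).$$

*Proof.* Applying $e^{-z}\le1-z+z^2/2$ to the total weight in each round gives
$$\sum_t\big(\langle p_t,\ell_t\rangle-\ell_t(\pi(x_t))\big)\le\frac{\ln|\Pi|}\eta+\frac\eta2\sum_t\langle p_t,\ell_t^2\rangle.$$
Take expectations; the terms $C_t$ cancel. ∎

### 4.1 Social Duels for Sets (SoDuel-S)

Algorithm 1 draws two lists of random length from the same distribution. The first list gets one extra draw, and its documents are penalized if it fails to win. The total number of draws is $K$ on average and at most $2K-1$. Let $H_K=\sum_{j\le K}1/j$.

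> **Algorithm 1.** SoDuel-S($K$)
>
> Run one exponential-weights learner with $V=1+nH_K/K$. In round $t$:
> 1. Observe $x_t$ and compute $p_t$.
> 2. Draw $J\in\{1,\dots,K\}$ and $J'\in\{0,\dots,K-1\}$ uniformly and independently.
> 3. Form $A_t$ from $J$ and $B_t$ from $J'$ independent draws from $p_t$. Let $\nu(d)$ be the number of times $d$ was drawn for $A_t$.
> 4. Present the lists and observe $c_t$.
> 5. Update with $\ell_t(d)=(1-c_t)\,\nu(d)/(J\,p_t(d))$.

**Theorem 1.** *Let $V=1+nH_K/K$. For every sequence of monotone submodular users, every $k$ and every benchmark of size $k$, SoDuel-S satisfies the following.*

*(a) With $(\alpha,\sigma)$-informative feedback,*
$$REG_T\le\frac{2(1+\sigma)}{\alpha}\Big(\frac kK+k\,\varepsilon(V)\Big).$$

*(b) With noise-free feedback and any $\delta\in(0,1]$, the expected fraction of users with $U_t(\mathbf y_t^*)>0$ and $U_t(\mathbf y_t)\le(1-\delta)U_t(\mathbf y^*_t)$ is at most*
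$$2\ln(e/\delta)\Big(\frac kK+k\,\varepsilon(V)\Big).$$

The two terms have different sources. The term $k/K$ is the cost of ordinal feedback, and it remains however much data is collected. The term $k\varepsilon(V)$ is the cost of learning. For $K\le n$ it is at most $2k\sqrt{nH_K\ln|\Pi|/(KT)}$.

The regret is measured against the full utility of the benchmark, with no approximation factor. The algorithm does not need to know $k$, $\delta$, $\alpha$ or $\sigma$. A round takes $O(|\Pi|+n+K\log n)$ operations and policy evaluations. The proof also shows that the bounds hold if the user benefits only from the better of the two lists.

*Proof.* Fix a round and condition on the past. Let $A^-$ consist of the first $J-1$ draws for $A_t$. Then $A^-$ and $B_t$ are independent and identically distributed. Define
$$g_t(d)=\Pr(A^-\cup\{d\}\text{ wins against }B_t)-\Pr(A^-\text{ wins against }B_t).$$

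We first bound the average gain. Let $h(j)$ be the probability that a list of $j$ draws wins against $B_t$. Because $J$ is uniform, the sum telescopes:
$$\langle p_t,g_t\rangle=\frac1K\sum_{j=1}^K\big(h(j)-h(j-1)\big)\le\frac1K.\tag{4}$$

Next we check the conditions of Lemma 3. Given $J$, the draws $d_1,\dots,d_J$ are exchangeable, and $c_t$ depends on them symmetrically. Hence
$$\mathbf E_t\,\ell_t(d)=\frac{\mathbf E_t[(1-c_t)\mathbf 1\{d_J=d\}]}{p_t(d)}=1-\Pr(A^-\text{ wins})-g_t(d).$$
Given $J$, the count $\nu(d)$ is binomial, with second moment at most $Jp_t(d)+J^2p_t(d)^2$. So $\mathbf E_t\langle p_t,\ell_t^2\rangle\le\mathbf E[n/J]+1=V$. Lemma 3 and (4) now give
$$\frac1T\sum_t\sum_{j=1}^k\mathbf E\,g_t(\pi_j(x_t))\le\frac kK+k\,\varepsilon(V).\tag{5}$$

Finally we convert gains into utility. Rounds with $U_t(\mathbf y_t^*)=0$ add nothing positive to either quantity being bounded. In every other round, apply Lemma 2 with
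$$b=U_t(\mathbf y_t^*),\quad X=U_t(A^-),\quad X'=U_t(B_t),\quad X_j=U_t(A^-\cup\{\pi_j(x_t)\}),\quad Z=0.$$
Condition (3) follows from (1), and $g_j=g_t(\pi_j(x_t))$. Moreover, $b\le1$ and $U_t(\mathbf y_t)\ge\max(X,X')$. Averaging the two parts of Lemma 2 over $t$ and using (5) proves (a) and (b). ∎

The set-based model of [1] counts only the top $k$ results and uses the others for feedback. Theorem 1 covers this case too, and Theorem 3 will show that the resulting order $\theta^2$ is optimal.

**Corollary 1.** *Suppose feedback is noise-free and $OPT\ge\theta>0$. Run SoDuel-S with $K=\lceil4k/\theta\rceil$, and put a uniformly random $k$-subset of $\mathbf y_t$ on top (all of $\mathbf y_t$ if it is smaller). The top $k$ results have expected average utility at least $\theta^2/20-o(1)$ as $T\to\infty$.*

*Proof.* A random $k$-subset of an $s$-set keeps at least a $k/s$ fraction of any non-negative submodular utility in expectation [1, Lemma 3]. The top $k$ therefore earn at least $\frac k{2K}(\theta-2k/K-o(1))$. Now use $4k/\theta\le K\le5k/\theta$. ∎

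Part (b) also makes approximately stable lotteries computable.

**Corollary 2.** *Suppose voters have monotone submodular utilities in $\{0,\dots,W\}$ over $n$ candidates, and let $M\le n$. Using polynomial time and only pairwise comparisons, one can sample a committee $\mathbf y$ with $|\mathbf y|\le M$ that has the following property. For every committee $S$, the expected fraction of voters who strictly prefer $S$ to $\mathbf y$ is at most $5\ln(eW)\,|S|/M$.*

*Proof.* Scale utilities by $1/W$, and run SoDuel-S on uniformly drawn voters with $K=\lceil M/2\rceil$ and $T=\lceil32K^2V\ln n\rceil$. Then $\varepsilon(V)\le1/(4K)$. Output $\mathbf y_t$ for a uniform $t$. A voter who strictly prefers $S$ has $U(\mathbf y_t)\le(1-1/W)U(S)$. Since $\mathbf y_t$ is independent of voter $t$, the claim follows from Theorem 1(b) with $\delta=1/W$. ∎

The logarithm is necessary unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Take a single voter who counts covered elements in a set cover instance with $W$ elements and optimum $k$. A sampler with factor $c$ in place of $5\ln(eW)$ and budget $\lceil2ck\rceil$ returns a cover with probability at least $1/2$. Approximating set cover within $(1-\epsilon)\ln W$ is NP-hard [21].

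### 4.2 Social Duels for Rankings (SoDuel-R)

For rankings, the benchmark is the ordered list $\mathbf y_t^*=(\pi_1(x_t),\dots,\pi_k(x_t))$, and $k=n$ is allowed. Fix an even number $L$ and let $K=kL/2$. Split the first $kL$ positions into $k$ consecutive blocks of length $L$, each with its own learner $p_{t,a}$.

A *step* picks a block $a$ uniformly and draws $d\sim p_{t,a}$. It puts $d$ in the first empty position of block $a$, or discards $d$ if the block is full.

> **Algorithm 2.** SoDuel-R($L$)
>
> Run $k$ exponential-weights learners with $V=kn$. In round $t$:
> 1. Observe $x_t$, and draw $J,J'$ as in Algorithm 1.
> 2. Starting from empty rankings, build $A_t$ with $J$ steps and $B_t$ with $J'$ steps.
> 3. Observe the comparison $c_t$ between these rankings, with their empty positions retained.
> 4. Form $\mathbf y_t$ by interleaving $A_t$ and $B_t$ position by position, then deleting gaps and repeats.
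> 5. Update learner $a$ with $\ell_{t,a}(d)=k(1-c_t)\mathbf 1\{\text{the last step of }A_t\text{ was }(a,d)\}/p_{t,a}(d)$.

The guarantee depends on how slowly the discounts decay, as measured by $\rho(L)=\inf_r\gamma_{rL}/\gamma_r$.

**Theorem 2.** *With noise-free feedback, SoDuel-R satisfies*
$$\frac1T\sum_t\mathbf E\,U_t(\mathbf y_t)\ge\rho(2)\rho(L)\Big(OPT-\frac8L-2k\,\varepsilon(kn)\Big).$$
*In particular, for the DCG discounts $\gamma_r=1/\log_2(1+r)$, if $OPT\ge\theta>0$ and $L=2\lceil8/\theta\rceil$, the average utility is at least*
$$\frac{OPT}{4\log_2(19/\theta)}-o(1).$$

The term $8/L$ plays the role of $2k/K$, and $\rho(2)\rho(L)$ pays for moving documents down. When $k=n$, the output is an ordinary ranking that competes with the best complete ranking. For a single query with $N$ user types, each with best attainable utility $1$, we may take $\theta=1/N$. This gives an $O(\log(2N))$-approximation to the social optimum.

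*Proof.* Let $A^-$ be $A_t$ before its last step. It is again an independent copy of $B_t$. Let $g_t(a,d)$ be the increase in winning probability from applying step $(a,d)$ to $A^-$. Telescoping as in (4) gives $\sum_a\langle p_{t,a},g_t(a,\cdot)\rangle\le k/K=2/L$. Also,
$$\mathbf E_t\,\ell_{t,a}(d)=1-\Pr(A^-\text{ wins})-g_t(a,d),\qquad \mathbf E_t\langle p_{t,a},\ell_{t,a}^2\rangle\le kn.$$
Summing Lemma 3 over the blocks yields
$$\frac1T\sum_t\sum_a\mathbf E\,g_t(a,\pi_a(x_t))\le\frac2L+k\,\varepsilon(kn).\tag{6}$$

Fix a round. Let $o_a=(aL,\pi_a(x_t))$ and $b=U_t(\{o_1,\dots,o_k\})$. By (P2), $b\ge\rho(L)U_t(\mathbf y_t^*)$. Define
$$\Delta_a=U_t(\{o_1,\dots,o_a\})-U_t(\{o_1,\dots,o_{a-1}\}),$$
so that $\sum_a\Delta_a=b$. Let $Z$ be the sum of $\Delta_a$ over the blocks that are full in $A^-$. Given $J$, the number of steps aimed at a block has mean and variance at most $L/2$. By Chebyshev's inequality, the block is full with probability at most $2/L$. Hence $\mathbf E_tZ\le2b/L$.

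Let $X=U_t(A^-)$, and let $X_a$ be the utility after step $(a,\pi_a(x_t))$. If block $a$ is not full, the document lands at position $aL$ or above, so $X_a\ge U_t(A^-\cup\{o_a\})$. Let $O$ collect the $o_a$ of these blocks. By (P1) and (1),
$$\sum_a(X_a-X)\ge U_t(O)-X\ge b-Z-X.$$
The last step holds because, when $O$ is built in order, each $o_a$ adds at least $\Delta_a$.

Put $e_t=2\sum_ag_t(a,\pi_a(x_t))+4/L$. Lemma 2(a) gives the first inequality below, which is trivial if $b=0$. The second uses $U_t(\mathbf y_t^*)\le1$.
$$\mathbf E_t\max\big(U_t(A_t),U_t(B_t)\big)\ge b\,(1-e_t)_+\ge\rho(L)\big(U_t(\mathbf y_t^*)-e_t\big).$$
Interleaving at most doubles each position, so by (P2) the ranking $\mathbf y_t$ keeps a fraction $\rho(2)$ of this maximum. Averaging over $t$ and using (6) proves the first claim.

For DCG, let $c=\log_2(1+L)\ge1$. The convex function $r\mapsto(1+r)^c$ agrees with $1+rL$ at $r=0$ and $r=1$, so it is at least $1+rL$ for $r\ge1$. Hence $\rho(L)\ge1/\log_2(1+L)$. The second claim follows from $16/\theta\le L\le18/\theta$ and $\rho(2)\ge1/2$. ∎

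## 5 Lower Bounds

We now ask whether a learner could do better (a) with more ordinal information, (b) with fewer users, or (c) with feedback on single documents. All lower bounds use a single query, noise-free feedback and users drawn independently from a population. They allow unlimited computation. Each proof chooses the population at random, so some fixed population attains the bound.

### 5.1 Would More Ordinal Information Help?

Call a learner *fully ordinal* if, after presenting $\mathbf y_t$, it is told the user's entire preference order over all sets or rankings. Part (a) below is a utility version of a known bound on win rates [15].

**Theorem 3.** *Fix a fully ordinal learner and $\epsilon\in(0,1/2)$.*

*(a) If the learner presents at most $K\le n$ documents on average, some population forces*
$$REG_T\ge\frac k{K+k}\Big(1-\frac Kn\Big)-2\epsilon.$$

*(b) Let $\theta=1/N$ for a positive integer $N$. There is an instance with $OPT\ge\theta$ on which the learner's top $k$ documents earn at most $\theta^2+\epsilon$. There is also a DCG instance with $OPT\ge\theta$ on which its rankings earn $O(\theta/\log(2/\theta))+\epsilon$.*

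For $k\ll K\ll n$, one bit per user thus comes within a factor $2+o(1)$ of the regret attainable with all ordinal information. Corollary 1 and the DCG bound of Theorem 2 are optimal up to constants.

*Proof.* For (a), let $O$ be a uniformly random $k$-set. Each user draws a uniformly random order of the documents, with ranks $r(d)\in\{1,\dots,n\}$. Her utility is $U(S)=\max_{d\in S}u(d)$, where
$$u(d)=(1-\epsilon)\,\mathbf 1\Big\{r(d)\le\min_{o\in O}r(o)\Big\}+\frac{\epsilon}{r(d)}.$$
Her preferences depend only on $r$. Therefore $O$, $\mathbf y_t$ and the order of user $t$ are independent.

Let $E$ be the event that her best document in $O\cup\mathbf y_t$ lies outside $\mathbf y_t$. We always have $U(O)\ge1-\epsilon$, and $U(\mathbf y_t)\le\epsilon$ on $E$. So the expected regret in round $t$ is at least $\Pr(E)-2\epsilon$. Given $|\mathbf y_t|=s$, the probability of $E$ is
$$\mathbf E\,\frac{|O\setminus\mathbf y_t|}{|O\cup\mathbf y_t|}\ge\frac{k(1-s/n)}{s+k}.$$
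The right side is convex and decreasing in $s$, so Jensen's inequality proves (a).

For (b), take $kN$ documents and let each user want one of them, chosen uniformly. Her document is worth $1$ if it lies in a hidden random $k$-set, and $\epsilon$ otherwise. Preferences reveal nothing about the hidden set, which earns $\theta$. Any $k$ documents chosen independently of it earn at most $k\cdot\frac1{kN}\cdot\frac1N+\epsilon$.

For rankings, use $N$ documents with one hidden document, and multiply each value by the discount of the document's position. Then $OPT\ge\theta$, while the learner earns at most $N^{-2}\sum_{r\le N}\gamma_r+\epsilon$. For DCG, $\sum_{r\le N}\gamma_r=O(N/\log(2N))$. ∎

### 5.2 Can We Learn from Fewer Users?

**Theorem 4.** *Let $n\ge4K$. For every learner that presents at most $K$ documents per round and observes only $c_t$, some population forces*
$$REG_T\ge\frac1{27}\min\Big\{1,\ k\sqrt{\frac n{KT}}\Big\}.$$

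SoDuel-S with parameter $\lceil K/2\rceil$ obeys this size limit. Theorems 1, 3 and 4 therefore determine the minimax regret for a single query with $n\ge4K$. It has order
$$\min\Big\{1,\ \frac kK+k\sqrt{\frac n{KT}}\Big\},$$
up to a factor $\sqrt{H_K\ln n}$ in the last term.

*Proof.* Let $\theta=\frac19\min\{1,k\sqrt{n/(KT)}\}$, and draw documents $o_1,\dots,o_k$ independently and uniformly. The population has three kinds of users.

- With probability $\theta/k$ each, the user has type $a\in\{1,\dots,k\}$ and utility $\mathbf 1\{o_a\in S\}$.
- With probability $1/3$, she is a *distractor*. She assigns distinct values in $(0,\theta/2]$ to the documents in uniformly random order, and values a set by its best document.
- Otherwise her utility is zero.

Fix $a$ and all $o_{a'}$ with $a'\ne a$. Let $P_o$ be the law of the lists and feedback when $o_a=o$. Let $Q$ be their law when type $a$ is replaced by zero-utility users. Note that $Q$ does not depend on $o$.

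Consider lists $A,B$ with $s=|A\setminus B|$. The two feedback distributions agree unless $o\in A\setminus B$, in which case their means differ by $\theta/k$. A distractor then answers $1$ with probability $s/|A\cup B|\ge s/K$, so both means lie in $[s/(3K),\,2/3]$. The Bernoulli bound $\mathrm{KL}(q\|q')\le(q-q')^2/(q'(1-q'))$ shows that the divergence in this round is at most
$$\frac{9K\theta^2}{k^2s}\,\mathbf 1\{o\in A\setminus B\}.$$
Its average over $o$ is at most $9K\theta^2/(k^2n)$. By the chain rule, the average of $\mathrm{KL}(Q\|P_o)$ is at most $9TK\theta^2/(k^2n)\le1/9$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\sqrt{1/18}<1/4$.

Under $Q$, a uniform $o$ lies in $\mathbf y_t$ with probability at most $K/n\le1/4$. Hence $\Pr(o_a\notin\mathbf y_t)\ge1/2$ for all $a$ and $t$. Against the benchmark $\{o_1,\dots,o_k\}$, the $k$ types contribute regret at least $\theta/2$ and the distractors at least $-\theta/6$. The total is at least $\theta/3$. ∎

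### 5.3 Is Feedback on Single Documents Enough?

Call feedback *document-level* if it is determined by the comparisons between $U_t(S\cup\{d\})$ and $U_t(S\cup\{d'\})$ over all $S,d,d'$. It may reveal which documents are relevant, which is the favorite, and whether any one-for-one swap helps. It may also reveal the *greedy reading order*, in which the user repeatedly picks the presented document of largest marginal utility, breaking ties by index.

**Theorem 5.** *(a) For all sufficiently large $n$ and every learner with document-level feedback that presents at most $K$ documents on average, some population of additive users forces*
$$REG_T\ge\frac1{20}\min\Big\{1,\frac{k\log_2k}K\Big\}.$$

*(b) There is a learner that presents at most $K$ documents, observes the greedy reading order, and achieves $REG_T\le kH_K/K+k\,\varepsilon(1+n/K)$ for all monotone submodular users.*

For $k\log_2k\le K\le k^{O(1)}$, the limiting regret with document-level feedback is therefore $\Theta(k\log k/K)$. One comparison of two lists is better, by a factor of order $\log k$, than all comparisons of single documents together.

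*Proof.* For (a), let $h=1+\lfloor\log_2k\rfloor$ and $I=\lceil4K/(hk)\rceil$. Form disjoint cells $(i,l)$ of $k$ documents each, for $1\le i\le I$ and $0\le l<h$. Choose a hidden cell $(i^*,l^*)$ uniformly.

Each user picks $i$ uniformly and, for every $l$, a uniform subset $R_l$ of cell $(i,l)$ of size $2^l$. Her utility is additive. A document in $R_l$ has value
$$(1-\epsilon)\,2^{-l^*-1}\,\mathbf 1\{i=i^*,\ l\le l^*\}+\frac\epsilon2\,4^{-l},$$
and all other documents have value $0$. The first terms sum to at most $1-\epsilon$ and the second terms to at most $\epsilon$. Values are constant on each $R_l$ and strictly decrease with $l$. Document-level feedback is thus independent of the hidden cell, and so is $\mathbf y_t$.

The hidden cell earns at least $(1-\epsilon)/(2I)$. For a fixed document in cell $(i,l)$, the first term has expectation at most
$$\frac{2^l}{Ik}\cdot\frac1{Ih}\sum_{l^*\ge l}2^{-l^*-1}\le\frac1{I^2hk}.$$
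So the learner earns at most $K/(I^2hk)+\epsilon\le1/(4I)+\epsilon$, and $REG_T\ge1/(4I)-2\epsilon$. Since $I<5\max\{1,K/(hk)\}$, the claim follows for small $\epsilon$.

For (b), present the documents obtained from $K$ independent draws from $p_t$. If a document is read $r$-th, give credit $1/r$ to a uniformly chosen draw of it, and credit $0$ to its other draws. Let $g_t(d)$ be the expected credit of the last draw, given that it equals $d$. By exchangeability, $\langle p_t,g_t\rangle\le H_K/K$. Use the losses
$$\ell_t(d)=\frac1{Kp_t(d)}\sum_{j:\,d_j=d}(1-\text{credit}_j).$$
They have mean $1-g_t(d)$, and the binomial bound from Theorem 1 gives $\mathbf E_t\langle p_t,\ell_t^2\rangle\le1+n/K$.

Let $S$ be the set of the first $K-1$ draws, and suppose $d\notin S$ is read $r$-th in $S\cup\{d\}$. Greedy marginal utilities are non-increasing and sum to at most $1$, so $d$ adds at most $1/r$ when it is read. By submodularity, $U_t(S\cup\{d\})-U_t(S)\le1/r$. If $d\in S$, this marginal utility is $0$. Hence (1) gives
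$$U_t(\mathbf y_t^*)-\mathbf E_t\,U_t(\mathbf y_t)\le\sum_jg_t(\pi_j(x_t)),$$
and Lemma 3 completes the proof. ∎

## 6 Conclusions

We determined, up to logarithmic factors, the minimax social regret of learning from one comparison per egoistic submodular user. With $K$ documents, self-play comes within $2k/K$ of the best $k$ documents for any population. No ordinal feedback improves on this by more than a constant factor, and document-level feedback loses a further $\log k$. The same argument gives order-optimal guarantees for DCG rankings and an efficient sampler for approximately stable lotteries.

Two questions remain open. One is whether an efficient learner can close the gap between $2k/K$ and $k/(K+k)$. The other concerns learning across queries. There our regret grows only with $\sqrt{\ln|\Pi|}$, but our running time is linear in $|\Pi|$, and hence exponential in the number of features of the linear model.
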